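\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\dimfun}{\dim^0_{\mathrm{fun}}}

\title{\bf Combinatorial stability and pattern stability\\ of ReLU networks at every depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
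\maketitle

\begin{abstract}
A parameter of a ReLU network is combinatorially stable if small perturbations preserve its labeled canonical polyhedral complex, and pattern-stable if they preserve the activation patterns of its regions. Finkel, Fu, and Wu characterized both properties for unbiased networks with one hidden layer. We characterize combinatorial stability for every architecture, with or without biases. It follows that almost every parameter is combinatorially stable, as Grigsby, Lindsey, Meyerhoff, and Wu conjectured. For unbiased networks of any depth, we also characterize pattern stability and determine exactly which architectures separate the two notions. These results settle both open problems of Finkel, Fu, and Wu. Finally, we extend their generators for pattern ideals to deep networks under a rank hypothesis, and show that at every depth the functional dimension generically equals the dimension of the canonical pattern variety.
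\end{abstract}

\section*{Introduction}

The hidden neurons of a ReLU network with parameter $\theta$ cut the input space into the cells of the canonical polyhedral complex $\cC(\theta)$ \cite{GL}. Each cell has a ternary label, which lists the signs of the preactivations on it. The binary activation patterns of the full-dimensional cells form the canonical pattern set $\cA_\theta$. Arguments that vary $\theta$ while keeping track of these objects need to know that they do not change.

Grigsby, Lindsey, Meyerhoff, and Wu introduced combinatorial stability for this purpose, and conjectured that it holds for almost every network with biases \cite[Section~5.2 and Remark~4.16]{GLMW}. Finkel, Fu, and Wu \cite{FFW} introduced the weaker notion of pattern stability. Their first main theorem concerns unbiased shallow networks, of architecture $(n_0,n_1,n_2)$. It states that each of the two notions is equivalent to linear independence of every $\min(n_0,n_1)$ rows of the first weight matrix. For deep unbiased networks, they proved that pattern stability is generic and gave an example of architecture $(3,4,1,1)$ in which the notions differ. This leaves four questions.
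\begin{enumerate}[label=(\roman*)]
\item Which parameters of a deep network are combinatorially stable? Do they have full measure?
\item Which parameters of a deep network are pattern-stable?
\item For which architectures do the two notions agree?
\item Which of the shallow results on the pattern variety of $\cA_\theta$ survive at greater depth?
\end{enumerate}

In an unbiased network, a layer that receives the zero vector has zero preactivations whatever its weights are. Such zeros have to be discounted. Call a neuron \emph{live} at an input $x$ if the vector entering its layer is nonzero, and let $Z_\theta(x)$ be the set of live neurons whose preactivation vanishes at $x$.
\begin{itemize}
\item An unbiased parameter $\theta$ is \emph{regular} if, for every $x\neq0$, the cell whose relative interior contains $x$ has codimension $|Z_\theta(x)|$.
\item A parameter with biases is \emph{regular} if the codimension of every cell equals the number of zeros in its label, and deleting the biases gives a regular unbiased parameter.
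\end{itemize}

\begin{restatable}[Combinatorial stability]{maintheorem}{combstab}\label{thm:A}
Let $\theta$ be a parameter of any architecture, with or without biases. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\theta$ is combinatorially stable;
\item for all $\theta'$ near $\theta$, every ternary label of $\cC(\theta')$ is a label of $\cC(\theta)$;
\item $\theta$ is regular.
\end{enumerate}
These parameters form an open set whose complement lies in the zero set of a nonzero polynomial. They are therefore dense and of full Lebesgue measure.
\end{restatable}

With biases, Theorem~\ref{thm:A} proves the conjecture of \cite{GLMW}. Without biases, it answers the second problem in \cite[Section~5.3]{FFW}. For an unbiased shallow network, regularity says that the rows orthogonal to any nonzero vector are independent, which is the condition of \cite{FFW}.

Regularity of an unbiased parameter also means that, near each $x\ne0$, the neurons of $Z_\theta(x)$ take all $3^{|Z_\theta(x)|}$ combinations of the signs $-,0,+$ (Lemma~\ref{lem:local}). Dropping the sign $0$ gives the criterion for pattern stability. Two parameters are \emph{pattern-equivalent} if permuting neurons within layers carries one canonical pattern set to the other.

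\begin{restatable}[Pattern stability]{maintheorem}{patstab}\label{thm:B}
Let $\theta$ be an unbiased parameter of any architecture. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\theta$ is pattern-stable;
\item all parameters near $\theta$ are pattern-equivalent to $\theta$;
\item for every $x\neq0$, the neurons of $Z_\theta(x)$ take all $2^{|Z_\theta(x)|}$ combinations of the signs $-,+$ on every neighborhood of $x$.
\end{enumerate}
\end{restatable}

The implication (ii)$\Rightarrow$(i) answers the first problem in \cite[Section~5.3]{FFW}. In both theorems, condition (iii) can be read off the single labeled complex $\cC(\theta)$. Comparing the two conditions shows exactly how far the shallow equivalence extends.

\begin{restatable}[Architectures that separate the two notions]{maintheorem}{separate}\label{thm:C}
The architecture $(n_0,\ldots,n_m)$ has an unbiased parameter that is pattern-stable but not combinatorially stable if and only if at least one of the following holds:
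\begin{enumerate}[label=(\alph*)]
\item $m\geq3$ and $n_1>n_0\geq3$;
\item for some $2\leq\ell\leq m-2$, we have $n_\ell\geq4$ and $n_0,\ldots,n_{\ell-1}\geq3$.
\end{enumerate}
\end{restatable}

For instance, the notions agree at every depth when $n_0\leq2$ or when all hidden widths are at most three.

Our last result extends two further theorems of \cite{FFW}. For a pattern $A$ of an unbiased network, let $M_A(\theta)$ be the product of the weight matrices with the inactive neurons masked. The pattern variety $U^{\cA}$ of Alexandr and Mont\'ufar \cite{AM} is the complex Zariski closure of the image of $\varphi^{\cA}:\theta\mapsto(M_A(\theta))_{A\in\cA}$, and $J^{\cA}$ is its ideal. Let $\Lambda_{\cA}$ be the matrix with a row for each $A\in\cA$ and a column for each choice of one neuron per hidden layer. Its entry is $1$ if all the chosen neurons are active in $A$, and $0$ otherwise.

\begin{restatable}[Pattern varieties of deep networks]{maintheorem}{varieties}\label{thm:D}
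Fix an unbiased architecture $(n_0,\ldots,n_m)$ with $D$ weights and $n$ hidden neurons.
\begin{enumerate}[label=(\roman*)]
\item If $\Lambda_{\cA}$ has full column rank, then $J^{\cA}$ is generated by the linear forms (G1) and the $2\times2$ minors (G2) of Section~\ref{sec:varieties}, and $\dim U^{\cA}=D-n$.
\item If $n_0\geq2$ and $n_1,\ldots,n_{m-2}\geq4$, then $\Lambda_{\cA_\theta}$ has full column rank on a nonempty open set of parameters.
\item For every architecture, the functional dimension $\dimfun(\theta)$ equals $\dim U^{\cA_\theta}$ on an open dense set of full measure.
\end{enumerate}
\end{restatable}

For shallow networks, the wall-graph hypothesis of \cite{FFW} implies the hypothesis of (i). For deep networks that hypothesis is not generic, since it fails whenever some neuron is never active. The ideals of two-pattern shallow varieties are determined in \cite{AGHMY}.

Several earlier results come close to parts of Theorem~\ref{thm:A}. Masden \cite{Masden} proved that, for almost every network with biases, the codimension of a cell is the number of zeros in its label. Grigsby, Lindsey, and Rolnick \cite[Proposition~D.12]{GLR} showed that individual cells of generic, supertransversal networks persist under perturbation. Ergen and Grillo \cite{EG} gave a sufficient condition for stability inside a bounded polytope. These results do not exclude new cells arriving from infinity, and genericity with transversality does not imply stability \cite[Remark~5.4]{GLMW}. The full-measure statement alone can also be approached through Hardt's semialgebraic triviality theorem \cite{Hardt}, which does not identify the stable parameters and is not used here. Our main tool is Proposition~\ref{prop:limit}. It excludes new cells by normalizing the signal in each layer separately, which handles inactive layers and points at infinity in the same way.

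Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:perturb} studies how labels behave under perturbation. Sections~\ref{sec:comb}--\ref{sec:varieties} prove the four theorems in order. Theorems~\ref{thm:B}--\ref{thm:D} are proved only in the unbiased setting of \cite{FFW}.

\section{Preliminaries}\label{sec:prelim}

\subsection{ReLU networks in homogeneous coordinates}

Fix an architecture $(n_0,\ldots,n_m)$ with $L=m-1\geq1$ hidden layers. The output layer plays no role until Section~\ref{sec:varieties}. Networks with a ReLU on the output, as in \cite{GLMW}, are covered by counting that layer as hidden. Let $\varsigma$ denote coordinatewise application of $\ReLU(\tau)=\max(0,\tau)$.

Without biases, put $X=\R^{n_0}$ and define, for $p\in X$ and $1\leq\ell\leq L$,
\[
z^{(0)}(p)=p,\qquad h^{(\ell)}=W_\ell z^{(\ell-1)},\qquad z^{(\ell)}=\varsigma(h^{(\ell)}).
\]
With biases, put $X=\{(x,t)\in\R^{n_0}\times\R:t\geq0\}$ and define
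\[
z^{(0)}(p)=p,\qquad h^{(\ell)}=[\,W_\ell\mid b_\ell\,]\,z^{(\ell-1)},\qquad z^{(\ell)}=(\varsigma(h^{(\ell)}),t).
\]
The slice $t=1$ is the given network, and the slice $t=0$ is the network with its biases deleted. All these maps are continuous and positively homogeneous. We call $z^{(\ell)}$ the $\ell$-th \emph{state}, and add a subscript $\theta$ when needed.

Number the hidden neurons $1,\ldots,n$, layer by layer. Neuron $j$ lies in layer $\ell(j)$ and has preactivation $h_j$. Its \emph{row} consists of its incoming weights and its bias, if any. Layer $\ell\geq1$ and its neurons are \emph{live} at $p$ if $z^{(\ell-1)}(p)\neq0$. Once a state vanishes, so do all later states. With biases, we treat $h_0=t$ as an extra neuron, numbered $0$, which lies in layer $0$ and is always live. For $p\neq0$, set
\[
Z(p)=\{j: j\text{ is live at }p\text{ and }h_j(p)=0\}.
\]

\subsection{Labels, cells, and regular points}

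The \emph{label} of $p$ is $s_\theta(p)=(\sgn h_j(p))_j$, and $\cL_\theta=s_\theta(X)$ is the set of labels. The label of a nonzero point determines its live layers and the set $Z(p)$. Write $s'\preceq s$ if $s'_j\in\{0,s_j\}$ for all $j$.

Given a sign vector $s$, replace the ReLU of each hidden neuron $i$ by the identity if $s_i=+$, and by zero otherwise. This turns $h_j$ into a linear form $g_j^s=g_j^s(\theta)$, with $g_0^s=t$. Its coefficients are polynomials in $\theta$, and it depends only on the entries of $s$ in layers $1,\ldots,\ell(j)-1$. Induction on the neurons gives
\begin{equation}\label{eq:cells}
\begin{aligned}
C_s(\theta):=\{p\in X:s_\theta(p)=s\}&=\{p\in X:\sgn g_j^s(p)=s_j\text{ for all }j\},\\
\{p\in X:s_\theta(p)\preceq s\}&=\{p\in X:\sgn g_j^s(p)\in\{0,s_j\}\text{ for all }j\}.
\end{aligned}
\end{equation}
The same identities hold for any initial segment of the neurons. Moreover, $h_j=g_j^s$ wherever the conditions in the second line hold for the layers before $\ell(j)$.

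Thus, for $s\in\cL_\theta$, the set $C_s$ is a relatively open polyhedral cone. The faces of its closure have relative interiors $C_{s'}$, where $s'\in\cL_\theta$ and $s'\preceq s$. Without biases, these closures are the cells of $\cC(\theta)$. With biases, the cells are the slices at $t=1$ of those with $s_0=+$.

The span of a nonempty $C_s$ is the common kernel of the forms $g_j^s$ with $s_j=0$. Suppose that $p\neq0$ has label $s$ and that $j$ is not live at $p$. Then, for every parameter, $g_j^s$ is zero in the unbiased case. In the biased case it is a multiple of $t$, and $0\in Z(p)$. The forms indexed by $Z(p)$ therefore suffice to cut out the span.

\begin{definition}
A point $p\neq0$ with label $s$ is \emph{regular} if the forms $g_j^s$, $j\in Z(p)$, are linearly independent.
\end{definition}

Equivalently, $C_s$ has codimension $|Z(p)|$. With biases, all neurons are live when $t>0$, and $(x,0)$ is regular exactly when $x$ is regular for the network without its biases. So in both settings, $\theta$ is regular in the sense of the introduction if and only if every nonzero point of $X$ is regular.

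\subsection{The two notions of stability}

Perturbations of an unbiased parameter are always taken to be unbiased.

\begin{definition}[{\cite[Definition~5.3]{GLMW}, \cite{FFW}}]
A parameter $\theta$ is \emph{combinatorially stable} if it has a neighborhood $\mathcal U$ and a continuous map $\Phi:\mathcal U\times\R^{n_0}\to\R^{n_0}$ with the following property. Each $\Phi(\theta',\cdot)$ is a homeomorphism carrying the cells of $\cC(\theta)$ onto those of $\cC(\theta')$ and preserving dimensions, face relations, and labels.
\end{definition}

The \emph{pattern} of a point is obtained from its label by writing $1$ for $+$ and $0$ for the other two signs. The set $\cA_\theta$ consists of the patterns on the interiors of maximal cells. Equivalently, it consists of the patterns taken throughout some nonempty open set. Distinct maximal cells have distinct patterns, because the first neuron that separates them is positive on one and negative on the other. A parameter is \emph{pattern-stable} if $\cA_{\theta'}=\cA_\theta$ for all $\theta'$ near $\theta$.

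\section{Labels under perturbations}\label{sec:perturb}

\subsection{The network near a point}

Fix $p\neq0$ with label $s$, and write $g_j=g_j^s(\theta)$. Let $I=I(p)$ be the longest initial segment of $Z(p)$ whose forms $g_j$ are independent. If $0\in Z(p)$, then $0\in I$. If $p$ is not regular, we call the first element $k$ of $Z(p)\setminus I$ the \emph{critical neuron} of $p$. Its form $g_k$ is a linear combination of the $g_j$ with $j\in I$.

\begin{lemma}\label{lem:local}
\begin{enumerate}[label=(\alph*)]
\item Let $y\in\R^I$, with $y_0\geq0$ if $0\in I$. There is a vector $v$ such that, for all small $\eps>0$, we have $p+\eps v\in X$ and $h_j(p+\eps v)=\eps y_j$ for every $j\in I$.
\item If $p$ is not regular and $k$ is its critical neuron, then near $p$
\begin{equation}\label{eq:normal}
h_k=\sum_{j\in I}\phi_j(h_j),\qquad \phi_j(\tau)=a_j\tau+a_j'\ReLU(\tau),
\end{equation}
for constants $a_j,a'_j$ with $a'_j=0$ whenever $\ell(j)=\ell(k)$.
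\end{enumerate}
\end{lemma}

\begin{proof}
Near $p$, every live neuron outside $Z(p)$ has a constant nonzero sign, so its ReLU acts linearly. Expanding layer by layer gives constants $c_{ji}$ such that, near $p$ and for every live $j$,
\begin{equation}\label{eq:triangular}
h_j=g_j+\sum_{\substack{i\in Z(p)\\ 1\leq\ell(i)<\ell(j)}}c_{ji}\ReLU(h_i).
\end{equation}
For (a), use independence to solve $g_j(v)=y_j-\sum_i c_{ji}\ReLU(y_i)$ for $j\in I$. Since $g_j(p)=0$, the claim follows from \eqref{eq:triangular} by induction on $j$. For (b), write $g_k=\sum_{j\in I}a_jg_j$ and use \eqref{eq:triangular} to replace each form by preactivations. Every ReLU term that appears belongs to a layer before $\ell(k)$.
\end{proof}

The next lemma is a version of \cite[Proposition~D.12]{GLR}.

\begin{lemma}\label{lem:persist}
If $p$ is regular for $\theta$, then $s_\theta(p)\in\cL_{\theta'}$ for all $\theta'$ near $\theta$.
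\end{lemma}

\begin{proof}
The forms $g_j^s(\theta')$, $j\in Z_\theta(p)$, stay independent. The orthogonal projection $p'$ of $p$ onto their common kernel therefore tends to $p$ as $\theta'\to\theta$. The forms of the neurons that are not live at $p$ also vanish at $p'$, and the remaining forms keep their nonzero signs. By \eqref{eq:cells}, $s_{\theta'}(p')=s$.
\end{proof}

\subsection{Limits of labels}

Call an unbiased parameter \emph{sign-complete} if it satisfies condition (iii) of Theorem~\ref{thm:B}. We now show that labels of nearby parameters already occur at $\theta$. Taking a limit of unit inputs is not enough, since some state may vanish in the limit, and all information about the later layers is then lost.

\begin{proposition}\label{prop:limit}
Let $\theta_\nu\to\theta$, and let $p_\nu\neq0$ satisfy $s_{\theta_\nu}(p_\nu)=s$ for all $\nu$. Assume that either
\begin{enumerate}[label=(\alph*)]
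\item $\theta$ is regular, or
\item $\theta$ is unbiased and sign-complete, and $Z_{\theta_\nu}(p_\nu)=\varnothing$.
\end{enumerate}
Then $s=s_\theta(p)$ for some $p\neq0$.
\end{proposition}

\begin{proof}
Let $1,\ldots,r$ be the hidden layers that are live at $p_\nu$. Pass to a subsequence along which the limits
\[
u_\ell=\lim_\nu\frac{z^{(\ell)}_{\theta_\nu}(p_\nu)}{\|z^{(\ell)}_{\theta_\nu}(p_\nu)\|},\qquad 0\leq\ell<r,
\]
exist. Quantities without a parameter subscript refer to $\theta$. Put
\[
K_\ell=\{q\in X:\sgn h_j(q)\in\{0,s_j\}\text{ whenever }\ell(j)\leq\ell\}.
\]
By \eqref{eq:cells}, this is a convex cone, and $h^{(\ell)}$ is linear on $K_{\ell-1}$.

\emph{Step 1: passing through one layer.} Let $1\leq\ell\leq r$, and suppose that $q\in K_{\ell-1}$ satisfies $z^{(\ell-1)}(q)=u_{\ell-1}$. With $N_\nu=\|z^{(\ell-1)}_{\theta_\nu}(p_\nu)\|$, continuity and homogeneity give
\[
h^{(\ell)}(q)=\lim_\nu h^{(\ell)}_{\theta_\nu}(p_\nu)/N_\nu,
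\qquad
z^{(\ell)}(q)=\lim_\nu z^{(\ell)}_{\theta_\nu}(p_\nu)/N_\nu.
\]
Hence $q\in K_\ell$. If $\ell<r$, then also $z^{(\ell)}(q)=\lambda u_\ell$ for some $\lambda\geq0$.

\emph{Step 2: for each $0\le\ell<r$, some point of $K_\ell$ has $\ell$-th state $u_\ell$.} For $\ell=0$, take $u_0$. For $\ell\geq1$, let $q$ be the point obtained for $\ell-1$ and apply Step~1. If $\lambda>0$, take $q/\lambda$.

Suppose that $\lambda=0$. Let $J$ consist of the neurons of layer $\ell$ that vanish at $q$, together with neuron $0$ in the biased case. Then $J\subseteq Z(q)$, and $Z(q)\setminus J$ lies in layers $1,\ldots,\ell-1$. Every other neuron $j$ of layer $\ell$ is negative at $q$, so it has $s_j=-$. Thus $u_\ell$ is supported in $J$, where we index its $t$-coordinate by $0$. Also, $u_\ell\geq0$, and $(u_\ell)_j>0$ only if $s_j=+$. We claim that some $v\in K_{\ell-1}$ satisfies
\begin{equation}\label{eq:restart}
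h_j(v)=(u_\ell)_j\qquad\text{for all }j\in J.
\end{equation}

Under (a), apply Lemma~\ref{lem:local}(a) at $q$, with $y=u_\ell$ on $J$ and $y=0$ on $Z(q)\setminus J$. The resulting point has the same signs as $q$ in layers $1,\ldots,\ell-1$, and it has $t>0$ only if $s_0=+$. It therefore lies in $K_{\ell-1}$, and dividing it by $\eps$ gives $v$.

Under (b), the entries $s_j$ with $j\in Z(q)\setminus J$ are nonzero. Sign-completeness gives points near $q$ with these signs and with any prescribed nonzero signs on $J$. They lie in $K_{\ell-1}$. So the image of $K_{\ell-1}$ under the linear map $(h_j)_{j\in J}$ is a convex cone that meets every open orthant of $\R^J$. A convex cone other than $\R^J$ lies in a closed half-space through the origin, and such a half-space misses an open orthant. The image is thus all of $\R^J$, which proves the claim.

For large $\mu$, the point $v+\mu q\in K_{\ell-1}$ still satisfies \eqref{eq:restart}, and the neurons of layer $\ell$ outside $J$ are negative there. This point lies in $K_\ell$ and has $\ell$-th state $u_\ell$.

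\emph{Step 3: correcting the zeros.} Steps~1 and~2 give $q\in K_r$ with $z^{(r-1)}(q)\neq0$. Each neuron $j$ with $\ell(j)\leq r$ either has sign $s_j$ at $q$ or belongs to $Z(q)$. By Lemma~\ref{lem:local}(a) under (a), and by sign-completeness under (b), some $p\ne0$ near $q$ has the signs $s$ through layer $r$. If $r<L$, these signs force $z^{(r)}=0$, so the remaining entries of both $s_\theta(p)$ and $s$ are zero.
\end{proof}

\section{Combinatorial stability at every depth}\label{sec:comb}

\subsection{From labels to homeomorphisms}

We construct the homeomorphisms by barycentric subdivision, as is done for hyperplane arrangements in \cite[Section~2.3]{FFW}.

\begin{lemma}\label{lem:homeo}
If $\cL_{\theta'}=\cL_\theta$ for all $\theta'$ near $\theta$, then $\theta$ is combinatorially stable.
\end{lemma}

\begin{proof}
Write $\cL$ for the common label set. Every closed cone $\overline{C_s(\theta')}$ is a face of a full-dimensional one. Its codimension is therefore the greatest length of a chain in $(\cL,\preceq)$ ascending from $s$, which does not depend on $\theta'$. The span of $C_s(\theta')$ is thus the kernel of a continuous matrix of constant rank, and the orthogonal projection onto it is continuous in $\theta'$.

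For each $s\in\cL$ other than the zero label $\mathbf 0$, fix a point of $C_s(\theta)$ and let $v_s(\theta')$ be its projection onto that span. By \eqref{eq:cells}, $v_s(\theta')\in C_s(\theta')$ for $\theta'$ near $\theta$. The cone $C_{\mathbf 0}(\theta')$ is a linear subspace and is the smallest face of every closed cone. Near $\theta$, orthogonal projection gives an isomorphism $Q_{\theta'}:C_{\mathbf 0}(\theta)\to C_{\mathbf 0}(\theta')$.

Subdivide barycentrically modulo $C_{\mathbf 0}(\theta')$. Every point of $X$ then has a unique expression
\[
Q_{\theta'}v+\sum_{i=1}^e\lambda_i\,v_{s^i}(\theta'),
\qquad v\in C_{\mathbf 0}(\theta),\quad \mathbf 0\prec s^1\prec\cdots\prec s^e,\quad\lambda_i>0,
\]
and its label is $s^e$, or $\mathbf 0$ if $e=0$. Let $H_{\theta'}:X\to X$ send the point with given data for $\theta$ to the point with the same data for $\theta'$. This is a label-preserving bijection. Both it and its inverse are linear on each of finitely many closed cones, so it is a homeomorphism. The cones in its domain are fixed, and the linear maps on them are continuous in $\theta'$. Hence $H_{\theta'}(p)$ is jointly continuous.

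Without biases, take $\Phi(\theta',\cdot)=H_{\theta'}$. With biases, $H_{\theta'}$ is positively homogeneous and preserves the sign of $t$. Write $H_{\theta'}(x,1)=(x',t')$ and take $\Phi(\theta',x)=x'/t'$. The same formula applied to $H_{\theta'}^{-1}$ gives a continuous inverse.
\end{proof}

\subsection{The stable locus}

\combstab*

\begin{proof}
\emph{(i)$\Rightarrow$(ii).} This is immediate from the definition.

\emph{(ii)$\Rightarrow$(iii).} Suppose that $p\neq0$ is not regular. Let $s$ be its label, $I=I(p)$, $k$ its critical neuron, and $z=z^{(\ell(k)-1)}(p)\neq0$. Obtain $\theta_\eps$ by adding $\eps z^\top$ to the row of $k$. The neurons before $k$ are unaffected, and $h_k(p)$ becomes $\eps\|z\|^2$.

Assume first that $0\notin I$, so that either there are no biases or $t(p)>0$. Consider any point at which the neurons before $k$ have the signs $s$. The forms $g_j^s(\theta)$, $j\in I$, vanish there, and so $h_k=g_k^s(\theta)=0$. Hence, for every $\eps\neq0$, the label of $p$ under $\theta_\eps$ does not occur in $\cC(\theta)$.

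Now assume that $0\in I$, and write $g_k^s(\theta)=\sum_{j\in I}a_jg_j^s(\theta)$. Let $E$ be the set of points with $t>0$ at which neurons $1,\ldots,k-1$ have the signs $s$. Lemma~\ref{lem:local}(a), with $y_0=1$ and all other $y_j=0$, gives a point $q\in E$. By \eqref{eq:cells}, $q+\mu p\in E$ for all $\mu\geq0$. Under $\theta$ we have $h_k=a_0t$ on $E$, so $h_k$ has the constant sign $\sgn a_0$ there. Take $\eps\neq0$ with $\sgn\eps\neq\sgn a_0$. Under $\theta_\eps$,
\[
h_k(q+\mu p)=h_k(q)+\mu\eps\|z\|^2,
\]
which has the sign of $\eps$ for large $\mu$. Again $\cC(\theta_\eps)$ has a new label. In both cases $\eps$ can be arbitrarily small, so (ii) fails.

\emph{(iii)$\Rightarrow$(i).} The zero label occurs for every parameter, and there are finitely many sign vectors. Lemma~\ref{lem:persist} gives $\cL_\theta\subseteq\cL_{\theta'}$ near $\theta$, and Proposition~\ref{prop:limit}(a) gives the reverse inclusion. Now apply Lemma~\ref{lem:homeo}.

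\emph{Genericity.} The labels of $\cC(\theta')$ are constant near a stable parameter, so all nearby parameters satisfy (ii). The stable set is therefore open.

For a sign vector $s$ and a set $S$ of neurons, let $G_{s,S}(\theta)$ be the Gram determinant of the forms $g_j^s(\theta)$, $j\in S$. Let $P$ be the product of those $G_{s,S}$ that are not the zero polynomial. Suppose that $\theta$ is not regular, and take $p,s,I,k,\theta_\eps$ as above. Then $G_{s,I\cup\{k\}}(\theta)=0$. At $\theta_\eps$ with $\eps\neq0$, the forms indexed by $I$ are still independent and vanish at $p$, whereas $g_k^s(\theta_\eps)$ does not vanish at $p$. Hence $G_{s,I\cup\{k\}}(\theta_\eps)\neq0$. This determinant is thus a factor of $P$, and $P(\theta)=0$.
\end{proof}

\begin{example}
The condition on the network without its biases cannot be dropped. On $\R$, take first-layer preactivations $x$ and $x-1$, followed by
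\[
h=\ReLU(x)-\ReLU(x-1)+1.
\]
Since $h\geq1$, the codimension of every cell equals the number of zeros in its label. Deleting the biases makes $h$ vanish for $x>0$, where it is live. Accordingly, any decrease of the coefficient of $\ReLU(x)$ creates a region, far to the right, on which $h<0$.
\end{example}

\section{Pattern stability and pattern equivalence}\label{sec:pattern}

From now on, all networks are unbiased. If $x\ne0$ and $Z_\theta(x)=\varnothing$, then the label is constant near $(\theta,x)$. Indeed, all live neurons have nonzero signs, and the last live layer is either layer $L$ or strictly negative.

Call $\theta$ \emph{clean} if $Z_\theta(x)=\varnothing$ for every nonzero interior point $x$ of a maximal cell. Choosing one such point in each maximal cell shows that
\begin{equation}\label{eq:inclusive}
\theta\text{ clean}\quad\Longrightarrow\quad\cA_\theta\subseteq\cA_{\theta'}\text{ for all }\theta'\text{ near }\theta.
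\end{equation}
The next proof uses two invariants of pattern equivalence from the shallow argument in \cite[Section~5.3]{FFW}: the number of patterns, and the total number of ones in them.

\begin{lemma}\label{lem:clean}
If all parameters near $\theta$ are pattern-equivalent to $\theta$, then $\theta$ is clean.
\end{lemma}

\begin{proof}
Suppose that $k\in Z_\theta(x)$ for a nonzero interior point $x$ of a maximal cell. Delete the layers after $\ell(k)$. This replaces each canonical pattern set by its projection, so the hypothesis still holds.

Let $\mathcal B$ be the set of maximal cells cut out by the remaining neurons other than $k$. These cells have distinct patterns and do not depend on the row of $k$, and $h_k$ is linear on each of them. The canonical patterns arise by extending the pattern of each $B\in\mathcal B$ by a $k$-th entry from a nonempty set $E_B\subseteq\{0,1\}$. If $h_k\equiv0$ on $B$, then $E_B=\{0\}$. Otherwise, $1\in E_B$ exactly when $h_k$ is positive somewhere on $B$, and $0\in E_B$ exactly when it is negative somewhere on $B$.

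Add $\eps z^{(\ell(k)-1)}(x)^\top$ to the row of $k$, with $\eps>0$ small. By the preceding description, no $E_B$ decreases in size or loses the element $1$. For the cell containing $x$, the set $E_B$ was $\{0\}$ and now contains $1$. So either the number of patterns increases, or every $|E_B|$ is unchanged and the total number of ones increases. Both alternatives contradict the hypothesis.
\end{proof}

\patstab*

\begin{proof}
\emph{(i)$\Leftrightarrow$(ii).} Clearly (i) implies (ii). Under (ii), Lemma~\ref{lem:clean} and \eqref{eq:inclusive} give $\cA_\theta\subseteq\cA_{\theta'}$ near $\theta$. The two sets have the same size, so they are equal.

\emph{(i)$\Rightarrow$(iii).} Fix $x\neq0$ with live layers $1,\ldots,r$, and choose signs $\eta_j\in\{-1,1\}$ for $j\in Z_\theta(x)$. Let $s$ be the sign vector on these layers obtained from the label of $x$ by replacing its zeros with the chosen signs.

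For small $\delta>0$, modify the rows of the neurons $j\in Z_\theta(x)$, one layer at a time. If $w^\top$ is the row of $j$ and $z'$ is the already modified state entering its layer at $x$, replace $w$ by
\[
w+\frac{\delta\eta_j-w^\top z'}{\|z'\|^2}\,z'.
\]
This makes $h_j(x)=\delta\eta_j$. Inductively, as $\delta\to0$, the vector $z'$ tends to the original state, which is nonzero and orthogonal to $w$. The modified parameter therefore tends to $\theta$. For small $\delta$, it has the signs $s$ on a neighborhood of $x$.

By (i), some maximal cell of $\cC(\theta)$ has the pattern of $s$ in layers $1,\ldots,r$. Those layers are live at its nonzero interior points, because $s$ has a positive entry in each layer before $r$. Since $\theta$ is clean by Lemma~\ref{lem:clean}, such a point $y$ has exactly the signs $s$ in those layers. By \eqref{eq:cells}, so does $x+\eps y$ for every $\eps>0$.

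\emph{(iii)$\Rightarrow$(i).} The label is locally constant on the interior of a maximal cell, so (iii) forces $\theta$ to be clean. By \eqref{eq:inclusive}, it remains to exclude new patterns. Let $\theta_\nu\to\theta$, and suppose that $x_\nu\neq0$ has the pattern $A$ under $\theta_\nu$ for all $\nu$. From the row of each neuron in $Z_{\theta_\nu}(x_\nu)$, subtract a small positive multiple of the state entering it. These neurons become negative at $x_\nu$, and no state at $x_\nu$ changes. We may therefore assume that $Z_{\theta_\nu}(x_\nu)=\varnothing$ and, after passing to a subsequence, that the label of $x_\nu$ is constant.

Proposition~\ref{prop:limit}(b) gives $x\neq0$ with this label under $\theta$. Since $Z_\theta(x)=\varnothing$, the pattern is $A$ on a neighborhood of $x$. Hence $A\in\cA_\theta$.
\end{proof}

\section{Architectures in which the two notions differ}\label{sec:separate}

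By Theorems~\ref{thm:A} and~\ref{thm:B}, we must decide when a parameter can be sign-complete without being regular. This requires a neuron that behaves locally like the saddle $|\xi|-|\eta|$, as in the example of \cite[Section~2.3]{FFW}. We first construct two families of such parameters, and then show that the widths they use are necessary.

\subsection{Two constructions}

\begin{lemma}\label{lem:first}
If $n_1>n_0\geq3$, there is a sign-complete parameter with hidden widths $(n_1,1)$ that is not regular.
\end{lemma}

\begin{proof}
Put $d=n_0$, $z=z^{(1)}$, and $\rho=\R_{\geq0}e_d$. We choose the first-layer rows so that every $d$ of them are independent. Take $w_j=e_j$ for $j\leq d$, and $w_j$ close to $-e_d$ for $j>d+1$. Choose $w_{d+1}=\omega$ last, close to $e_d-e_1+e_2$. Require that $\omega^\top(v-v_de_d)\neq0$ whenever $v\notin\R e_d$ spans the common kernel of $d-1$ of the other rows. These requirements exclude only finitely many hyperplanes. Independence also forces all entries of $\omega$ to be nonzero.

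The vector $z(e_d)$ has support $\{d,d+1\}$. Suppose that $v$ generates a ray of the first-layer arrangement and that $z(v)$ is a nonzero multiple of $z(e_d)$. Then $v_d>0$, the ray is cut out by rows other than $\omega$, and $\omega^\top(v-v_de_d)=0$. Hence $v\in\rho$.

Let the second-layer preactivation be $h=c^\top z$, where $c\perp z(e_d)$ and $c$ is close to $2e_1-2e_2-e_d+e_{d+1}\in\R^{n_1}$. Near $e_d$,
\[
h(x)=\sum_{j<d}\phi_j(x_j),\qquad \phi_j(\tau)=c_j\ReLU(\tau)+c_{d+1}\omega_j\tau.
\]
Here $\phi_1(\pm1)$ is close to $1$ and $\phi_2(\pm1)$ is close to $-1$. Choose $c$ generically in the hyperplane $z(e_d)^\perp$. Then all $\phi_j(\pm1)$ are nonzero. By the preceding paragraph, $\rho$ is also the only first-layer ray on which $h$ vanishes and $z$ does not.

At $e_d$, the vanishing neurons are $x_1,\ldots,x_{d-1}$ and $h$. Their $d$ forms have a common nonzero root, so $e_d$ is not regular. In each open orthant of $(x_1,\ldots,x_{d-1})$, we have $h>0$ when $|x_1|$ dominates and $h<0$ when $|x_2|$ dominates. Thus all sign combinations occur near the nonzero points of $\rho$.

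By Lemma~\ref{lem:local}(a), it remains to show that every $x\notin\rho$ is regular. If not, the critical neuron of $x$ is $h$, because the first layer is regular. Then $z(x)\neq0$, and $h$ vanishes on the smallest closed first-layer cell $C$ containing $x$. The cone $C$ is generated by its rays and $z$ is linear on it, so $z$ is nonzero on one of these rays. That ray must be $\rho$. Since $C\neq\rho$, the cone $C$ contains $e_d+\eps e_j$ or $e_d-\eps e_j$ for some $j<d$ and all small $\eps>0$. But $h\neq0$ at these points, a contradiction.
\end{proof}

\begin{lemma}\label{lem:second}
Let $3\leq n_1\leq n_0$ and $\ell\geq2$. There is a sign-complete parameter that is not regular and has hidden widths $(n_1,3,\ldots,3,4,1)$, with the $4$ in layer $\ell$.
\end{lemma}

\begin{proof}
Let the first-layer preactivations be $x_1,\ldots,x_{n_1}$, and put
\[
u=\Bigl(\ReLU(x_1),\ \ReLU(x_2),\ \sum_{j=3}^{n_1}\ReLU(x_j)\Bigr).
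\]
Fix an invertible $3\times3$ matrix $Q$ with positive entries. For $2\leq a<\ell$, let layer $a$ compute $Q^{a-1}u$. Its neurons are positive whenever $u\neq0$. Layer $\ell$ can then compute any four linear forms in $u$. We take
\[
\xi=u_1+u_2-u_3,\qquad \eta=2u_1+4u_2-3u_3,\qquad \tau=3(u_1+u_2+u_3),
\]
and $\tau-\xi+\eta=4u_1+6u_2+u_3$. The last two are positive whenever $u\neq0$. The final neuron is
\[
h=2\ReLU(\xi)-2\ReLU(\eta)+\ReLU(\tau-\xi+\eta)-\ReLU(\tau)=|\xi|-|\eta|.
\]
At an input with $u=(1,1,2)$, the neurons $\xi,\eta,h$ are live and vanish. The form of $h$ there is the form of $\eta$ minus that of $\xi$, so this input is not regular.

We check sign-completeness at $x\neq0$. The map $u\mapsto(\xi,\eta)$ has columns $(1,2)$, $(1,4)$, and $(-1,-3)$. If $u$ has at most one nonzero entry, then $Z(x)$ lies in the first layer, whose preactivations are coordinates, and all sign combinations occur.

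Otherwise, give the vanishing coordinates among $x_1,\ldots,x_{n_1}$ small values with any prescribed signs. Any two of the three columns are independent. Small changes in the positive coordinates can therefore move $(\xi,\eta)$ to any value near its original one. Finally, near any point of the plane, those of $\xi$, $\eta$, $|\xi|-|\eta|$ that vanish there take all sign combinations. All eight occur near the origin, and elsewhere at most one of the three functions vanishes, and it changes sign.
\end{proof}

\subsection{The classification}

\separate*

\begin{proof}
\emph{Sufficiency.} A neuron in layer $2$ or later with strictly negative incoming weights is inactive everywhere, and stays so under small perturbations. Adding such neurons, or appending layers of them, only pads the patterns with zeros. This preserves pattern stability. It also leaves the forms of the old neurons unchanged, so a point that is not regular remains so.

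By Theorems~\ref{thm:A} and~\ref{thm:B}, Lemma~\ref{lem:first} therefore covers every architecture satisfying (a). If (b) holds and (a) fails, then $3\leq n_1\leq n_0$, and Lemma~\ref{lem:second} applies.

\emph{Necessity.} Let $\theta$ be sign-complete, and let $x\neq0$ be a point that is not regular. Take $I$, $k$, and $\phi_j$ as in \eqref{eq:normal}. If each $\phi_j$ were nonpositive on one of the two half-lines, then the corresponding signs on $I$ could not occur together with $h_k>0$ near $x$. So some $\phi_j$ is positive at both $1$ and $-1$. Likewise, some $\phi_j$ is negative at both. Call these two indices $i<j$, in whichever order they occur. Neither function is linear, so
\[
\ell:=\ell(i)\leq\ell(j)<\ell(k)\leq m-1.
\]

Lemma~\ref{lem:local}(a) gives a point $x'$ near $x$ at which $h_i<0$ and all other neurons of $I$ vanish. It gives a similar point $x''$ for $j$. The values of the three neurons are as follows.
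\[
\begin{array}{c|ccc}
 & h_i & h_j & h_k\\ \hline
x & 0 & 0 & 0\\
x' & <0 & 0 & \neq0\\
x'' & 0 & <0 & \neq0
\end{array}
\]
The three points have the same pattern in the layers before $\ell(k)$. For $a<\ell(k)$, a linear relation among their $a$-th states thus passes to the preactivations of layers $a+1,\ldots,\ell(k)$. Also, $z^{(a)}(x)\neq0$, because $k$ is live at $x$.

For $a<\ell$, the columns $h_i$ and $h_j$ now show that the three $a$-th states are independent. Hence $n_a\geq3$.

If $\ell(j)>\ell$, the columns $h_j$ and $h_k$ show that the three $\ell$-th states are independent, and all three vanish in coordinate $i$. If $\ell(j)=\ell$, the column $h_k$ shows that $z^{(\ell)}(x)$ and $z^{(\ell)}(x')$ are independent, and both vanish in coordinates $i$ and $j$. In either case $n_\ell\geq4$. This proves (b) when $\ell\geq2$.

Finally, let $\ell=1$ and suppose that $n_1\leq n_0$. The first layer by itself is pattern-stable, so the shallow theorem of \cite{FFW}, recalled in the introduction, shows that $W_1$ is surjective. Choose $y$ near $x$ with $W_1y=W_1x-\eps e_i$, where $\eps>0$. Then $z^{(1)}(y)=z^{(1)}(x)$, so $h_i$ is the only preactivation that changes. Now \eqref{eq:normal} gives $0=h_k(y)=\phi_i(-\eps)$, a contradiction. Hence $n_1>n_0$, and (a) holds.
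\end{proof}

\section{Pattern varieties and functional dimension}\label{sec:varieties}

Let $Y_A$, $A\in\cA$, be the $n_m\times n_0$ matrices of coordinates on the ambient space of $U^{\cA}$. We use the expansion of a network along its paths; see \cite[Proposition~4]{AM} and \cite{SG}. For a choice $\pi=(i_1,\ldots,i_L)$ of one neuron per hidden layer, let $V_\pi$ be the matrix with $(i_m,i_0)$ entry $\prod_{\ell=1}^m(W_\ell)_{i_\ell i_{\ell-1}}$. Then
\[
M_A=\sum_\pi(\Lambda_{\cA})_{A\pi}V_\pi.
\]
Suppose that $\Lambda_{\cA}$ has a left inverse $R$, and put $\Delta_\pi=\sum_AR_{\pi A}Y_A$. For an input-to-output path $\gamma=(i_0,\pi,i_m)$, let $\delta_\gamma$ be the $(i_m,i_0)$ entry of $\Delta_\pi$. The generators are:
\begin{enumerate}[label=(G\arabic*)]
\item the entries of $Y_A-\sum_\pi(\Lambda_{\cA})_{A\pi}\Delta_\pi$, for $A\in\cA$;
\item for each hidden neuron, the $2\times2$ minors of the matrix of all $\delta_\gamma$ with $\gamma$ through that neuron, whose rows and columns are indexed by the parts of $\gamma$ before and after it.
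\end{enumerate}
The minors (G2) are the known quadratic generators for a decomposable graphical model \cite{GMS}, here a path. We include the short argument. The value $D-n$ is the usual count of parameters modulo rescaling, which Grillo and Mont\'ufar \cite{GM} show to be the functional dimension of architectures with biases whose input and hidden widths are at least two.

As in \cite{FFW}, $\dimfun(\theta)$ is the largest rank of the Jacobian, with respect to the weights, of the outputs at finitely many inputs where no hidden preactivation vanishes. Let $\cA_\theta^{\mathrm{str}}\subseteq\cA_\theta$ be the set of patterns of such inputs. We use two facts from \cite[Section~6]{FFW}, both valid at every depth. First, $\dimfun(\theta)=\rank d\varphi^{\cA_\theta^{\mathrm{str}}}(\theta)$. Second, for fixed $\cA$, the equality $\rank d\varphi^{\cA}=\dim U^{\cA}$ holds on a nonempty Zariski-open set $\Omega_{\cA}$ of real parameters.

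\varieties*

\begin{proof}
(i) Modulo (G1), the ambient coordinate ring is the polynomial ring in the $\delta_\gamma$. Pullback by $\varphi^{\cA}$ kills (G1) and sends $\delta_\gamma$ to the product of the weights along $\gamma$. The kernel of this monomial map is spanned by the binomials that compare two multisets of paths with the same multiset of edges.

Given such a pair, fix a path $\gamma$ in the second multiset. Choose a path in the first that shares a longest initial segment with $\gamma$; this segment has at least one edge. If the two paths part at a hidden neuron, then another path in the first multiset uses the next edge of $\gamma$. Exchanging tails at that neuron changes the monomial by a multiple of a minor in (G2), and lengthens the shared segment. After finitely many exchanges, $\gamma$ lies in both multisets. Cancel it and induct on the degree. This proves generation.

For the dimension, consider two complex parameters with nonzero entries and equal path products. The ratios of their weights multiply to $1$ along every path. The product of the ratios from an input to a given hidden neuron is therefore independent of the route. So the parameters differ by a unique rescaling of the $n$ hidden neurons, and every such rescaling preserves the path products. The generic fiber of $\varphi^{\cA}$ thus has dimension $n$.

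(ii) We may take $n_0=2$, giving any further inputs weight zero. It suffices to find a parameter and finitely many inputs $(x,1)$, with no vanishing preactivation, whose patterns give a matrix $\Lambda$ of full column rank. Those patterns persist under perturbation. We use induction on $L$ and a folding construction in the spirit of \cite{MPCB}. For $L=1$, take the preactivations $x-j$ and the inputs $x=j+\frac12$, for $1\leq j\leq n_1$.

Now we prepend a layer of width $N\geq4$ to such a network. The function
\[
f(x)=-3\ReLU(x)+4\ReLU(x-1)-4\ReLU(2-x)+3\ReLU(3-x)
\]
changes sign at $\frac12,\frac32,\frac52,4$. At these points its four neurons have the independent patterns $1011$, $1111$, $1101$, $1100$. For each further neuron, add a term $c\ReLU(x-a)$, where $a$ lies beyond all previous kinks and sign changes, $|c|$ is large, and $cf(a)<0$. This creates one more sign change, which is the first at which the new neuron is active. We obtain $N$ sign changes with independent patterns.

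Let $\mu$ be the sum of the $N$ postactivations, which is positive near these points. Feed $(Mf,\mu)$ into the given network. For large $M$, the ratio $Mf/\mu$ takes each of the old sample values near each sign change. By homogeneity, each of the $N$ patterns occurs together with each old sample pattern. The corresponding rows of $\Lambda$ are the tensor products of two spanning families, so they span.

(iii) Let $\theta$ be regular. It is pattern-stable by Theorem~\ref{thm:A}, and hence clean by Lemma~\ref{lem:clean}. On a maximal cell with pattern $A\notin\cA_\theta^{\mathrm{str}}$, some preactivation vanishes, and its neuron cannot be live. So some hidden layer is entirely inactive in $A$, and $M_A$ is the zero polynomial. It follows that
\[
\dimfun(\theta)=\rank d\varphi^{\cA_\theta^{\mathrm{str}}}(\theta)=\rank d\varphi^{\cA_\theta}(\theta).
\]
This equals $\dim U^{\cA_\theta}$ if $\theta$ also lies in each of the finitely many sets $\Omega_{\cA}$. By Theorem~\ref{thm:A}, the parameters satisfying all these conditions form an open dense set of full measure.
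\end{proof}

\end{document}
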